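# Delayed Synchronization Without Overfitting: A $d^{3/2}$ Law for Large-Batch Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Synchronous SGD (DS-SGD) hides a network latency of $d$ steps: each worker applies its own gradient at once and exchanges it for the global average $d$ steps later. We ask how far this idea can be pushed **without losing test accuracy**. We consider convex, 1-smooth, 1-Lipschitz losses in unrestricted dimension, a fixed number $J\ge2$ of workers with $m$ i.i.d. samples each, a fixed number of minibatches per epoch, and a constant step size $\eta\le 2$ without momentum. Among all linear schedules that start the exchange after $d$ steps and complete it within a window of $P$ steps, the supremum of the step sizes with polynomially decaying worst-case excess risk is $\Theta(\min\{1,P^2/d^3\})$. A window of order $d^{3/2}$ is therefore necessary and sufficient for a step size independent of the delay. DS-SGD itself has a sharp threshold, about $4.60/d$ for large $d$. Below it, DS-SGD attains the rate $O(1/\sqrt{Jm})$ of synchronous SGD. Above it, there are problems on which the training loss converges to its minimum while every average of the iterates has excess risk $\Omega(1/\log^2 m)$. This rate is tight for full local batches and $\eta<1$.

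## 1. Introduction

Training data is often spread over distant sites, and a message between them can take longer than several gradient computations. *Distributed Training Across the World* (Anonymous) proposes DS-SGD for this setting. Workers never wait, and their models differ only through the last $d$ gradients. That paper proves a nonconvex convergence bound and reports essentially unchanged validation accuracy for delays up to $d=20$.

However, the theorem does not explain the experiment. It concerns optimization and gives no guarantee on unseen data when samples are reused. Its delay term $4\eta^2d^2G^2L^2$ also reaches the trivial bound $G^2$ at $\eta L=1/(2d)$, where $L$ is the smoothness constant and $G$ bounds the gradients. This restriction matters. A method that takes $d$ times more steps, each $d$ times shorter, gains only a constant factor over waiting for the network.

We determine **which step sizes delayed synchronization can use and still generalize**. All results concern smooth convex Lipschitz losses with $L=1$, i.i.d. data, and constant step sizes $\eta\le2$ without momentum. The numbers of workers and of minibatches per epoch stay fixed as $m$ grows. Our contributions are:

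- We find the threshold of every periodic linear compensation schedule. Below it, the excess risk is $O(1/\sqrt{Jm})$. Above it, the worst-case excess risk is $\Omega(1/\log^2m)$, however one stops or averages.
- We show that the best threshold over all schedules with delay $d$ and window $P$, periodic or not, is $\Theta(\min\{1,P^2/d^3\})$. An explicit tapered schedule attains this order.
- We apply this to the source paper. DS-SGD has threshold about $4.60/d$, and its periodic variant has threshold below $15/d$ for every period. For full-batch DS-SGD with $\eta<1$, the optimally stopped risk above the threshold is $\Theta(1/\log^2m)$.

## 2. Background and Related Work

The usual way to bound test error in high-dimensional convex learning is algorithmic stability (Bousquet & Elisseeff, 2002): replacing one training sample should barely move the model. We review what is known for the methods closest to DS-SGD.

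**Synchronous SGD (SSGD)** is stable on smooth convex losses for $\eta\le2/L$, because each step is nonexpansive (Hardt et al., 2016).

**Periodic synchronization** keeps this property. Lei et al. (2023) prove optimal risk bounds for minibatch and local SGD. In both methods, workers wait while the average is computed.

**Delayed SGD** applies stale gradients without local compensation. Arjevani et al. (2018) and Stich & Karimireddy (2019) analyze its optimization error. Regatti et al. (2019) and Deng et al. (2023) give stability upper bounds, for nonconvex and quadratic losses respectively.

**Overlapped averaging** includes DS-SGD, delayed gradient averaging (Zhu et al., 2021) and LOSCAR-SGD (Maziane et al., 2026). The guarantees we know for these methods concern optimization.

**Lower bounds** on the excess risk of gradient descent are known for nonsmooth losses (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024). For smooth losses, Attia & Koren (2021) show that Nesterov's method is exponentially unstable. Instability alone does not imply a large excess risk.

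These results leave the following question. Can workers that never wait use the step size of SSGD and keep its test error? We show that they can, provided that they remove their differences slowly enough.

## 3. Methodology

We minimize the population risk $f(w)=\mathbb E_zF(w;z)$. Each of $J$ workers holds $m$ samples, all independent and identically distributed. An epoch consists of $K$ consecutive steps, where $K$ divides $m$. In each epoch, each worker splits its samples into $K$ minibatches of size $b=m/K$. The splits are arbitrary but independent of the sample values. This covers cyclic order, random reshuffling and full batches ($K=1$).

Let $g_{n,j}$ be the minibatch gradient of worker $j$ at its model $w_{n,j}$. A bar denotes the mean over workers. We study the updates

$$w_{n,j}=w_0-\eta\sum_{i<n}\Big[c_{n,i}\,g_{i,j}+(1-c_{n,i})\,\bar g_i\Big],\qquad 0<\eta\le2. \tag{1}$$

For integers $0\le d\le P$, a **$(d,P)$-schedule** is a fixed real array $c$ with $c_{\max}=\sup|c_{n,i}|<\infty$ and

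$$c_{n,i}=1\ \text{ if } n-i\le d,\qquad c_{n,i}=0\ \text{ if } n-i>P.$$

The first condition says that an average cannot be used before it arrives. The second says that workers agree on all gradients older than $P$ steps. Every schedule satisfies $\bar w_{n+1}=\bar w_n-\eta\bar g_n$, the identity on which the source paper's proof rests. DS-SGD is the unique schedule with $P=d$.

For a finite interval $I$ of steps, define

$$\Lambda_I=\max\Big\{-\sum_{i<n}c_{n,i}U_nU_i\ :\ U\text{ real and supported on }I,\ \sum_nU_n^2=1\Big\},$$

where the first sum is over all pairs $i<n$. Put

$$\Lambda^+=\sup_I\Lambda_I,\qquad \Lambda^-=\sup_Q\inf_{|I|=Q}\Lambda_I .$$

A schedule is periodic if $c_{n+p,i+p}=c_{n,i}$ for some $p\ge1$. Any test vector can then be shifted into every long enough interval, so $\Lambda^+=\Lambda^-=:\Lambda$. If $c_{n,i}=c_{n-i}$, the standard formula for Toeplitz forms gives

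$$\Lambda=\max_\omega\Big(-\sum_{k=1}^Pc_k\cos k\omega\Big). \tag{2}$$

### 3.1. Theoretical Analysis

A *problem* consists of a dimension, a distribution, a loss and an initial point that satisfy the following assumptions.

**Assumption 1 (Smooth convex losses).** *Each $F(\cdot;z)$ is convex and has a 1-Lipschitz gradient.*

**Assumption 2 (Bounded gradients and distance).** *$\|\nabla F(w;z)\|\le1$ everywhere, and $f$ attains its minimum $f^*$ at a point $w^*$ with $\|w_0-w^*\|\le1$.*

**Theorem 3.1 (Below the threshold).** *Fix a $(d,P)$-schedule and suppose that $\theta:=\eta\max\{\Lambda^+,\frac12\}<1$. Let $N$ be a multiple of $K$ with $N\ge\frac{(2+\eta c_{\max}P)^2JK}{\eta(1-\theta)}$. On every problem, $\hat w=\frac1N\sum_{n<N}\bar w_n$ satisfies*

$$\mathbb Ef(\hat w)-f^*\le\frac1{1-\theta}\Big(\frac1{\eta N}+\frac{20\eta N}{Jm}\Big)+\frac{4K}{(1-\theta)^2m}.$$

For large $m$, taking $\eta N\approx\sqrt{Jm}$ gives $O(1/\sqrt{Jm})$, the rate of SSGD on the pooled data.

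**Theorem 3.2 (Above the threshold).** *Fix $J\ge2$, a $(d,P)$-schedule with $d\ge1$, and $\eta\le2$ with $\eta\Lambda^->1$. There are constants $C,m_0$, depending only on these, with the following property. For every $m\ge m_0$ and every $K$ dividing $m$, there is a problem of dimension at most $5(Jm)^3$ on which, with probability at least $1-1/m$:*

1. *the training loss of $\bar w_n$ converges geometrically to its minimum;*
2. *every convex combination $\hat w$ of the models $w_{n,j}$ satisfies*

$$f(\hat w)-f^*\ge\frac1{C(K+\log m)^2}.$$

The bound holds for all convex combinations simultaneously, so choosing among them with a validation set does not help. It remains to find the best schedule.

**Theorem 3.3 (The window).** *Let $1\le d\le P$. Every $(d,P)$-schedule has*

$$\Lambda^-\ge\frac12+\frac{d^3}{52P^2}.$$

*The tapered schedule of Section 3.2 has $\Lambda\le\frac12+5d^3/P^2$.*

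Let $\mathcal R_m$ be the infimum, over rules that output a convex combination of the models, of the worst-case expected excess risk. We say that a schedule and a step size *learn at a polynomial rate* if $\mathcal R_m=O(m^{-a})$ for some $a>0$. The three theorems give our main result.

**Corollary 3.3.1.** *Fix $J\ge2$, $K$ and $1\le d\le P$. Let $\eta^*$ be the supremum of the step sizes $\eta\le2$ at which some $(d,P)$-schedule learns at a polynomial rate. Then*

$$\Big(\frac12+\frac{5d^3}{P^2}\Big)^{-1}\le\eta^*\le\Big(\frac12+\frac{d^3}{52P^2}\Big)^{-1}.$$

The theorems are proved in Appendices A.1–A.3.

*Table 1. Step sizes at which each method learns at a polynomial rate, in the setting of Corollary 3.3.1.*

| Method | Hides the delay | Window | Step size |
|---|---|---|---|
| SSGD | no | $0$ | every $\eta<2$ |
| Periodic SSGD | no | $p-1$ | every $\eta<2$ |
| DS-SGD | yes | $d$ | threshold $(4.60\ldots+o(1))/d$ |
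| Periodic DS-SGD | yes | $d+p-1$ | threshold below $15/d$ |
| Any $(d,P)$-schedule | yes | $P$ | at most $O(\min\{1,P^2/d^3\})$ |
| Tapered DS-SGD | yes | $P$ | threshold $\Theta(\min\{1,P^2/d^3\})$ |

**Comparison with synchronous algorithms.** SSGD has $c=0$. Periodic SSGD has $c_{n,i}=1$ when $n$ and $i$ lie in the same period, and $c_{n,i}=0$ otherwise. Its quadratic form is $\frac12\sum U_n^2-\frac12\sum_{\text{periods}}(\sum U_n)^2$. Both methods therefore have $\Lambda^+\le\frac12$, and Theorem 3.1 covers every $\eta<2$. It also covers a single worker training alone. Above the threshold, delayed synchronization can thus be much worse than no communication.

**Comparison in running time.** Let $H$ be the Huber function, equal to $s^2/2$ on $[0,1]$ and to $s-\frac12$ beyond. Take the deterministic loss $\mu H(|w|)$ with $w_0=1$ and $\mu=\min\{1,1/(2\eta N)\}$. All models stay in $[\frac12,1]$ for $N$ steps, so the excess risk is at least $\mu/8$. By Corollary 3.3.1, a schedule that learns at a polynomial rate therefore needs

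$$\Omega\Big(\frac{1+d^3/P^2}{\varepsilon}\Big)$$

steps to guarantee a small excess risk $\varepsilon$. For small enough $\varepsilon$, the tapered schedule with $\theta=\frac12$ attains this count using $O(\varepsilon^{-2})$ samples in total. For DS-SGD the count is $\Omega(d/\varepsilon)$, the order of the time taken by SSGD when it waits $d$ steps after each update.

**Comparison with earlier techniques.** The condition $\eta\Lambda<1$ is a circle criterion, of the kind used for optimization by Lessard et al. (2016). Such a criterion proves stability. Theorem 3.2 shows that its failure produces overfitting, although all workers draw from one distribution and the mean model follows the SSGD recursion.

### 3.2. DS-SGD with tapered compensation

The optimal order is reached by applying each correction in installments. Let $\phi_i=\sqrt{2/(P+2)}\,\sin\frac{\pi i}{P+2}$ for $1\le i\le P+1$, and $\phi_i=0$ otherwise. The numbers $\chi_k=\sum_i\phi_i\phi_{i+k}$ are the classical Fejér–Korovkin coefficients, and they vanish for $k>P$. The tapered schedule is $c_{n,i}=c_{n-i}$, with $c_k=1$ for $k\le d$ and $c_k=\chi_k$ for $k>d$.

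> **Algorithm 1** Tapered DS-SGD
>
> Start every worker at $w_0$. For $n=0,1,\dots$, worker $j$ computes $g_{n,j}$, sends it for averaging, and sets
>
> $$w_{n+1,j}=w_{n,j}-\eta g_{n,j}-\eta\sum_{k=d}^{\min\{n,P\}}(c_k-c_{k+1})(\bar g_{n-k}-g_{n-k,j}).$$

Algorithm 1 communicates as much as DS-SGD and stores $O(P)$ vectors per worker. With $P=\lceil4d^{3/2}\rceil$ it has $\Lambda\le13/16$, so Theorem 3.1 allows $\eta=1$ at every delay.

### 3.3. DS-SGD with immediate or periodic compensation

For DS-SGD, formula (2) gives

$$\Lambda=\Lambda_d:=\frac12-\min_\omega\frac{\sin((d+\frac12)\omega)}{2\sin(\omega/2)},\qquad \frac{\Lambda_d}{d}\to-\min_x\frac{\sin x}{x}=0.2172\ldots$$

The threshold $1/\Lambda_d$ is about $0.20$ at $d=20$. Above it, the rate of Theorem 3.2 is the true one for full batches and $\eta<1$.

**Theorem 3.4.** *Fix $d\ge1$ and $\eta<1$, and let $K=1$. There is a constant $C=C(d,\eta)$ such that, for all large $m$ and on every problem, DS-SGD stopped at $N=\lfloor\frac18\log_2m\rfloor^2$ satisfies $\mathbb Ef(\bar w_N)-f^*\le C/\log^2m$. Consequently, for fixed $J\ge2$ and $1/\Lambda_d<\eta<1$, full-batch DS-SGD has $\mathcal R_m=\Theta(1/\log^2m)$.*

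In this range the sample complexity is $\exp(\Theta(\varepsilon^{-1/2}))$, against $O(\varepsilon^{-2})$ below the threshold.

The source paper also sends gradients in groups of $p$. This is the schedule with $c_{n,i}=1$ if $n\le p\lceil i/p\rceil+d$, and $c_{n,i}=0$ otherwise. Its window grows with $p$, but its threshold remains $O(1/d)$.

**Proposition 3.5.** *For all $d,p\ge1$, periodic DS-SGD has $\Lambda\ge\frac12+\frac d{15}$.*

The proofs are in Appendices A.4 and A.5.

## 4. Example

We outline the problem behind Theorem 3.2. Appendix A.2 gives the construction and its verification.

**Clock.** One coordinate of the model descends a shallow parabola and so records the step number. Its curvature allows a single convex loss to act differently at each step on the other coordinates, as long as they remain small. Varying the curvature along a trajectory is also the mechanism of Attia & Koren (2021).

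**Record.** During two epochs, the workers write down which samples they hold. The loss then turns this record into a tiny displacement along a direction that identifies it. Encoding the training set in the iterate is an idea of Schliserman et al. (2024) and Livni (2024).

**Amplifier.** This part uses the schedule. Smooth convexity constrains the sum of two contributions, one from the mean model and one from the disagreement between workers. When $\eta\Lambda^->1$, a suitable burst of disagreement leaves a surplus over a block of steps. The mean displacement shrinks at the steps with a deficit and grows at the steps with a surplus, and it ends each block larger. After $T=O(K+\log m)$ steps its length is $\Omega(1/T)$.

**Penalty.** As in Feldman (2016), different records have nearly orthogonal directions. A sample penalizes the directions of the records that do not contain it. The final displacement therefore costs nothing on the training set and $\Omega(1/T^2)$ on the population.

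## 5. Conclusion

In large-batch smooth convex learning, linear delayed compensation can use a constant fraction of the SSGD step size exactly when its window is at least of order $d^{3/2}$. The lower bounds are worst-case and asymptotic in $m$. Their constants depend on the schedule, and they do not contradict the source paper's experiments. We have not treated momentum, varying step sizes, nonlinear compensation or the boundary case $\eta\Lambda=1$.

## References

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. Distributed training across the world. Submission to *ICML*.

Arjevani, Y., Shamir, O., and Srebro, N. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188, 2018.

Attia, A. and Koren, T. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

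Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Deng, X., et al. Towards understanding the generalizability of delayed stochastic gradient descent. arXiv:2308.09430, 2023.

Fejér, L. Über trigonometrische Polynome. *J. Reine Angew. Math.*, 146, 1916.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Lei, Y., Sun, T., and Liu, M. Minibatch and local SGD: Algorithmic stability and linear speedup in generalization. arXiv:2310.01139, 2023.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

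Maziane, Y., Mahran, A., Maranjyan, A., and Richtárik, P. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

Regatti, J., Tendolkar, G., Zhou, Y., Gupta, A., and Liang, Y. Distributed SGD generalizes well under asynchrony. arXiv:1909.13391, 2019.

Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

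Zhu, L., Lin, H., Lu, Y., Lin, Y., and Han, S. Delayed gradient averaging: Tolerate the communication latency for federated learning. *NeurIPS*, 2021.

## A. Supplementary material

We condition throughout on the minibatch index sets. In A.1 and A.4 we work with $J$-tuples of vectors under the inner product $\langle X,X'\rangle=\frac1J\sum_j\langle x_j,x_j'\rangle$. A vector is identified with the constant tuple, so $X\mapsto\bar X$ is an orthogonal projection. Write $W_n=(w_{n,j})_j$ and $g_n=(g_{n,j})_j$.

Let $\Phi_n(W)$ be the mean over $j$ of worker $j$'s minibatch loss at $w_j$. It is convex and 1-smooth, and $g_n=\nabla\Phi_n(W_n)$. Every convex 1-smooth function satisfies

$$\Phi(W')\ge\Phi(W)+\langle\nabla\Phi(W),W'-W\rangle+\tfrac12\|\nabla\Phi(W')-\nabla\Phi(W)\|^2. \tag{3}$$

Adding (3) to its reverse gives cocoercivity: $\langle\nabla\Phi(W')-\nabla\Phi(W),W'-W\rangle\ge\|\nabla\Phi(W')-\nabla\Phi(W)\|^2$.

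### A.1. Proof of Theorem 3.1

**Lemma A.1.** *For any tuples $h_0,h_1,\dots$, let $X_n=-\eta\sum_{i<n}[\bar h_i+c_{n,i}(h_i-\bar h_i)]$. Then, for every $n$,*

$$\sum_{i<n}\langle h_i,X_i\rangle\le\theta\sum_{i<n}\|h_i\|^2-\frac{\|\bar X_n\|^2}{2\eta}.$$

*Proof.* Since $\bar X_{i+1}=\bar X_i-\eta\bar h_i$, the mean parts contribute exactly $\frac\eta2\sum_{i<n}\|\bar h_i\|^2-\|\bar X_n\|^2/(2\eta)$. By the definition of $\Lambda^+$, applied to each coordinate, the orthogonal parts contribute at most $\eta\Lambda^+\sum_{i<n}\|h_i-\bar h_i\|^2$. □

**Lemma A.2.** *Under the hypotheses of Theorem 3.1, replace one sample of worker $j$ and mark the new run by primes. The mean of $\|w_{n,j}-w'_{n,j}\|$ over the $N/K$ steps $n<N$ that use this sample is at most $\delta:=10\eta N/(Jm)$.*

*Proof.* Put $h_n=g_n-g_n'$, so that $X_n=W_n-W_n'$. Define

$$e_n=X_n-\bar X_n,\quad S_n^2=\sum_{i<n}\|h_i\|^2,\quad Z=\max_{n\le N}\|\bar X_n\|,\quad s=\frac{2N}{Jm},\quad B=2+\eta c_{\max}P.$$

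The hypothesis on $N$ reads $B^2JK/N\le\eta(1-\theta)$. By Cauchy–Schwarz, $\sum_{i<n}\|e_i\|^2\le(B-2)^2S_n^2$.

Let $\xi_n=\nabla\Phi_n(W_n')-\nabla\Phi_n'(W_n')$. It vanishes unless the replaced sample is used. In that case only its $j$-th entry can be nonzero, and that entry has norm at most $2/b$. Hence

$$\sum_{n<N}\|\bar\xi_n\|\le s,\qquad \sum_{n<N}\|\xi_n\|^2\le s^2JK/N.$$

Cocoercivity gives $\langle h_i-\xi_i,X_i\rangle\ge\|h_i-\xi_i\|^2$, and therefore

$$\langle h_i,X_i\rangle\ge\|h_i\|^2-\|\bar\xi_i\|Z-\|\xi_i\|\big(2\|h_i\|+\|e_i\|\big).$$

Summing over $i<n\le N$ yields

$$\sum_{i<n}\langle h_i,X_i\rangle\ge S_n^2-sZ-\sqrt{\eta(1-\theta)}\,sS_n\ge\frac{1+\theta}2S_n^2-sZ-\frac{\eta s^2}2.$$

With Lemma A.1, this gives

$$\frac{\|\bar X_n\|^2}{2\eta}+\frac{1-\theta}2S_n^2\le sZ+\frac{\eta s^2}2 .$$

Maximizing over $n$ gives $Z\le\frac52\eta s$, and then $S_N^2\le6\eta s^2/(1-\theta)$. Finally, $\|w_{n,j}-w'_{n,j}\|\le Z+\sqrt J\|e_n\|$. By Cauchy–Schwarz, its mean over any $N/K$ of the steps is at most

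$$Z+\sqrt{JK/N}\,BS_N\le(\tfrac52+\sqrt6)\,\eta s\le\delta.\qquad\square$$

*Proof of Theorem 3.1.* Let $\varphi(w;z)$ be 1-Lipschitz in $w$. Average $\mathbb E\varphi(w_{n,j};z)$ over $n<N$, over $j$, and over the samples $z$ in the corresponding minibatch. Exchanging each sample with an independent copy and applying Lemma A.2 shows that this average changes by at most $\delta$ when $z$ is replaced by a fresh sample.

Let $a=\frac1N\sum_{n<N}\mathbb E\langle g_n,W_n-w^*\rangle$ and $g_n^*=\nabla\Phi_n(w^*)$. Since $\nabla f(w^*)=0$, we have $\mathbb E\|g_n^*\|^2\le1/b$. Convexity with $\varphi=F$, and cocoercivity with $\varphi(w;z)=\langle\nabla F(w^*;z),w-w^*\rangle$, give respectively

$$a+\delta\ge\mathbb Ef(\hat w)-f^*,\qquad a+\delta\ge\frac1N\sum_{n<N}\mathbb E\|g_n-g_n^*\|^2. \tag{4}$$

Now apply Lemma A.1 to $h_n=g_n$, for which $X_n=W_n-w_0$:

$$\sum_{n<N}\langle g_n,W_n-w^*\rangle\le\theta\sum_{n<N}\|g_n\|^2-\frac{\|\bar X_N\|^2}{2\eta}-\frac{\langle\bar X_N,w_0-w^*\rangle}\eta\le\theta\sum_{n<N}\|g_n\|^2+\frac1{2\eta}.$$

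By Young's inequality, $\theta\|g_n\|^2\le\frac{1+\theta}2\|g_n-g_n^*\|^2+\frac2{1-\theta}\|g_n^*\|^2$. The second inequality in (4) then gives

$$\frac{1-\theta}2(a+\delta)\le\frac1{2\eta N}+\delta+\frac{2}{(1-\theta)b}.$$

The first inequality in (4) completes the proof. □

### A.2. Proof of Theorem 3.2

We use smooth convex interpolation (Taylor et al., 2017). We include the proof because we need an infinite family and a Lipschitz bound.

**Lemma A.3.** *Suppose that a nonempty family of triples $(w_i,g_i,\psi_i)$ has $\|g_i\|\le\frac12$ and*

$$\psi_k-\psi_i-\langle g_i,w_k-w_i\rangle-\frac1{2\ell}\|g_i-g_k\|^2\ge0\quad\text{for all }i,k. \tag{5}$$

*Then some convex, $\ell$-smooth, $\frac12$-Lipschitz function $\Psi$ has $\Psi(w_i)=\psi_i$ and $\nabla\Psi(w_i)=g_i$ for all $i$.*

*Proof.* Put $\tilde w_i=w_i-g_i/\ell$ and $\varphi(v)=\sup_i\{\psi_i-\|g_i\|^2/(2\ell)+\langle g_i,v-\tilde w_i\rangle\}$. By (5), the supremum at $\tilde w_k$ is attained by $i=k$. Thus $\varphi$ is finite, convex and $\frac12$-Lipschitz, and $g_k\in\partial\varphi(\tilde w_k)$. Take the Moreau envelope $\Psi(w)=\min_v\{\varphi(v)+\frac\ell2\|w-v\|^2\}$. At $w_k$ the minimizer is $\tilde w_k$, which gives the stated value and gradient. □

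*Proof of Theorem 3.2.* Constants $C$ depend only on the schedule, $\eta$ and $J$. We take $m$ large.

**Step 1: parameters and data.** Since $\eta\Lambda^->1$, there are $\kappa\in(0,1]$ and $Q>P$ with the following property. Every block of $Q$ consecutive steps has a real vector $U$, supported on its first $Q-P$ steps, such that

$$\sum_nU_n^2=1,\qquad\sum_nU_nE_n\ge1+\kappa,\qquad\text{where }E_n=-\eta\sum_{i<n}c_{n,i}U_i.$$

Fix one such vector for each block. The sequence $E$ vanishes outside the block. Put

$$\ell=\frac1{1+\kappa/3}\in[\tfrac34,1),\qquad D_n=\frac{U_n^2}\ell-U_nE_n+\frac\kappa{3Q}.$$

Then $|E_n|,|D_n|\le C$, and the sum of $D_n$ over the block is at most $-\kappa/3$.

Let $z$ be uniform on $\{1,\dots,M\}$, with $M=(Jm)^3$. The *tag* $\tau_j\in(0,1]$ of worker $j$ is the mean of $z/M$ over its first minibatch. It is a multiple of $1/(bM)$. Call the training set *good* if all $Jm$ samples are distinct and all $J$ tags are distinct. Any pair of samples or of tags collides with probability at most $1/M$, so the set is good with probability at least $1-1/m$.

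The *record* $\sigma\in\mathbb R^M$ of a good set has $\sigma_z=\tau_j$ if worker $j$ holds $z$, and $\sigma_z=0$ if nobody does. There are at most $M^{Jm}(bM)^J$ records. Choose unit vectors $v_\sigma\in\mathbb R^M$ with

$$|\langle v_\sigma,v_{\sigma'}\rangle|\le m^{-1/2}\qquad(\sigma\ne\sigma'). \tag{6}$$

Normalized random sign vectors work, because by Hoeffding's inequality each pair fails with probability at most $2e^{-M/(2m)}$.

For $\sigma_z\ne0$, let $s(\sigma,z)=e^{2\pi\mathrm ik/J}$, where $k$ is the rank of $\sigma_z$ among the $J$ nonzero values of $\sigma$. This number is the same for all samples of one worker, and its sum over the workers is zero.

A model is $w=(t,u)$, with $t\in\mathbb R$ and

$$u=(a,r,x,y)\in\mathbb R^{2K}\times\mathbb R^M\times\mathbb C^M\times\mathbb R^M.$$

We identify $\mathbb C$ with $\mathbb R^2$, so the dimension is at most $5M$. The basis vectors of the first two blocks are $\mathbf a_0,\dots,\mathbf a_{2K-1}$ and $\mathbf r_1,\dots,\mathbf r_M$. The initial point is $w_0=(1,0)$.

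We will choose a constant $\epsilon\in(0,1)$, an integer $R$ and a scale $\alpha>0$, in that order. Put

$$n_1=2K+P,\qquad T=n_1+1+2RQ,\qquad\mu=\frac1{8T},\qquad t_n=(1-\eta\mu)^n.$$

Then $t_n\ge\frac34$ for $n\le T$.

**Step 2: planned runs.** For every choice of minibatches and every good training set, we prescribe a gradient $(\mu t_n,q)$ for each sample $z$ used at step $n$. Averaging over minibatches and substituting in (1) defines planned models $(t_n,u)$. Below, $\tau$ is the tag of the worker that holds $z$, and unspecified components of $q$ are zero.

*(a) Writing, $0\le n<2K$.* Let $\lambda_n=\eta\alpha(\eta/4)^{n-1}$ and $\nu=\lambda_{2K}/4$. At step 0, set $q=-\alpha(z/M)\mathbf a_0$. For $n\ge1$, set

$$q=\tau\Big(\frac{\lambda_n}2\mathbf a_{n-1}-\frac{\lambda_n}4\mathbf a_n-\mathbf 1_{\{n\ge K\}}\,\nu\,\mathbf r_z\Big).$$

When a worker uses $z$ at such a step $n\ge1$, its model has

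$$a_{n-1}=\lambda_n\tau,\qquad a_n=0,\qquad r_z=0. \tag{7}$$

Indeed, $a_{n-1}$ has been changed only at step $n-1$, and $c_{n,n-1}=1$. The coordinate $a_n$ has not been changed yet. Neither has $r_z$, because $z$ is used exactly once in the second epoch.

*(b) Waiting, $2K\le n<n_1$.* Set $q=0$. At step $n_1$ all gradients of phase (a) have been averaged. All workers then hold the same model, with $r=\nu'\sigma$ and $\nu'=\eta\nu/(Jb)$.

*(c) Reading, $n=n_1$.* Set $q_r=\frac12\nu'\sigma$ and $q_y=-\gamma v_\sigma$, with $\gamma=\nu'/(6bM)$. Afterwards $y=\eta\gamma v_\sigma$. The ratio $\alpha/(\eta\gamma)$ does not depend on $\alpha$, and its logarithm lies in $[0,C(K+\log m)]$.

*(d) Amplifying, $n_1<n<T$.* Divide these steps into $2R$ blocks of length $Q$. Suppose that a block starts with $x=0$ and $y=Yv_\sigma$, where $Y>0$. Put $A=\min\{\epsilon Y,\alpha\}$ and set

$$q_x=AU_n\,s(\sigma,z)\,v_\sigma,\qquad q_y=\frac{A^2}YD_n\,v_\sigma .$$

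The $x$-gradients average to zero over the workers, and the $y$-gradients are common to all of them. By (1), during the block,

$$x=AE_n\,s(\sigma,z)\,v_\sigma,\qquad y=Y_nv_\sigma,\qquad Y_n=Y-\frac{\eta A^2}Y\sum_{i<n,\ i\text{ in the block}}D_i.$$

Thus $|Y_n/Y-1|\le C\epsilon^2$, and

$$\langle q,u\rangle-\frac{\|q\|^2}\ell=A^2\Big[U_nE_n-\frac{U_n^2}\ell+D_n\frac{Y_n}Y-\frac{A^2D_n^2}{\ell Y^2}\Big]\ge A^2\Big[\frac\kappa{3Q}-C\epsilon^2\Big].$$

These constants do not depend on $\epsilon$. Fix $\epsilon$ small enough that

$$0\le Y_n\le2Y,\qquad\langle q,u\rangle-\frac{\|q\|^2}\ell\ge\frac{\kappa A^2}{6Q}. \tag{8}$$

The next block starts with $x=0$ and a value $Y'\ge Y+\eta\kappa A^2/(3Y)$. Hence

$$Y'^2\ge Y^2+\tfrac23\eta\kappa\min\{\epsilon^2Y^2,\alpha^2\}.$$

The growth is geometric until $\epsilon Y\ge\alpha$. Choose $R=\lceil C(K+\log m)\rceil$, independently of $\alpha$, so that this happens within $R$ blocks. The remaining $R$ blocks lead to a final value $y=\rho v_\sigma$ with

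$$\rho^2\ge\tfrac23\eta\kappa R\alpha^2\ge T\alpha^2/C. \tag{9}$$

The numbers $Y_n$ and $\rho$ are the same in all planned runs, and $T\le C(K+\log m)$.

*(e) Resting, $n\ge T$.* Set $q=0$. All workers share one value of $u$, which no longer changes.

**Step 3: one convex function per sample realizes all planned runs.** Fix $z$ and collect the triples

$$\Big((t,u),\ (\mu t,q),\ \frac\mu2t^2+\frac12\langle q,u\rangle\Big)$$

of two kinds. A triple *at step $n<T$* has $t=t_n$ and comes from a worker that uses $z$ at step $n$ of some planned run. A triple *at step $T$* has any $t\in[0,t_T]$, has $q=0$, and has $u$ equal to zero or to the final value of some planned run.

For two triples, the left side of (5) equals

$$\frac\mu2\Big(1-\frac\mu\ell\Big)(t-t')^2+\Gamma,\qquad\Gamma=\frac{\langle q,u\rangle+\langle q',u'\rangle}2-\langle q,u'\rangle-\frac{\|q-q'\|^2}{2\ell}. \tag{10}$$

*Triples at the same step.* It suffices to show $\Gamma\ge0$.

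- At step 0 there is only one triple. In phase (b) and at step $T$, we have $q=q'=0$.
- At the other steps of phase (a), equation (7) and $\nu\le\lambda_n/4$ give
$$\Gamma\ge\lambda_n^2(\tau-\tau')^2\Big(\frac14-\frac1{2\ell}\cdot\frac38\Big)\ge0.$$
- In phase (c), $\Gamma=0$ if $\sigma=\sigma'$. Otherwise $\|\sigma-\sigma'\|\ge1/(bM)$, and
$$\Gamma\ge\nu'^2\|\sigma-\sigma'\|^2\Big(\frac14-\frac1{8\ell}\Big)-\frac{2\gamma^2}\ell\ge3\gamma^2-\frac83\gamma^2>0.$$
- In phase (d), if $\sigma=\sigma'$, the triples have the same $q$, $x$ and $y$, so $\Gamma=0$. Otherwise (6) and (8) give, for large $m$,
$$\Gamma\ge\frac{\kappa A^2}{6Q}-|\langle q,u'\rangle|-\frac{|\langle q,q'\rangle|}\ell\ge A^2\Big(\frac\kappa{6Q}-\frac C{\sqrt m}\Big)\ge0.$$

*Triples at different steps.* We first show that for triples at any steps $n,k\le T$, possibly equal,

$$\|q\|\le C\alpha,\qquad|\langle q,u'\rangle|\le C\alpha^2(1+|n-k|). \tag{11}$$

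The gradient norms in phase (a) are bounded by $\alpha,\lambda_1,\lambda_2,\dots$, whose sum is at most $5\alpha$. The $r$-gradient in phase (c) is half the current value of $r$. So all gradients and positions in the blocks $a$ and $r$ have norm at most $C\alpha$. The same holds in the block $x$, because $A\le\alpha$.

For the block $y$, put $Y_n=0$ for $n\le n_1$ and $Y_T=\rho$. At every step $n$ we have $\|q_y\|\le C\alpha$ and $\|q_y\|Y_n\le C\alpha^2$. The first bound gives $\|y'\|\le Y_k\le Y_n+C\alpha|n-k|$. This proves (11).

For $n\ne k$, (11) gives $\Gamma\ge-C\alpha^2|n-k|$. On the other hand, $|t-t'|\ge\frac34\eta\mu|n-k|$, so the first term of (10) is at least $\eta^2\mu^3(n-k)^2/8$. Choose

$$\alpha^2=\frac1{CT^3} \tag{12}$$

with $C$ large. Then (5) holds for all pairs, and all prescribed gradients have norm at most $\frac12$. Let $\Psi_z$ be the function given by Lemma A.3.

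**Step 4: the loss.** Let $\mathcal C_z$ be the convex hull of $0$ and all points $2\rho v_\sigma$ with $\sigma_z\ne0$. With the Huber function $H$ of Section 3.1, define

$$F(w;z)=\Psi_z(w)+(1-\ell)\,H\big(\operatorname{dist}(y,\mathcal C_z)\big).$$

The function $H(\operatorname{dist}(\cdot,\mathcal C_z))$ is the Moreau envelope of the distance to $\mathcal C_z$, so it is convex, 1-smooth and 1-Lipschitz. Hence so is $F(\cdot;z)$. The triple at the origin gives $F(\cdot;z)\ge0=F(0;z)$. Both assumptions therefore hold, with $w^*=0$ and $f^*=0$.

Fix a good training set with record $\sigma$. By (8), every planned $y$ lies on the segment from $0$ to $2\rho v_\sigma$. On this segment the penalty of every training sample vanishes together with its gradient. By induction on $n$, the actual run equals the planned run. For $n\ge T$, each training sample has loss $\mu t_n^2/2$, which proves the first claim.

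Let $\hat w$ be a convex combination of the models. If the steps before $T$ have total weight at least $\frac14$, then $\hat t\ge\frac3{16}$. The tangent plane of $\Psi_z$ at $(\frac3{16},0)$ gives $f(\hat w)\ge\frac\mu2(\frac3{16})^2\ge1/(CT)$.

Otherwise $\hat y=\hat Yv_\sigma$ with $\hat Y\ge\frac34\rho$. If $z$ is outside the training set, (6) gives $\langle y,v_\sigma\rangle\le2\rho/\sqrt m\le\rho/4$ for all $y\in\mathcal C_z$. Hence $\operatorname{dist}(\hat y,\mathcal C_z)\ge\rho/2$. At least half of the values of $z$ are outside the training set. By (9) and (12),

$$f(\hat w)\ge\tfrac12(1-\ell)H(\rho/2)\ge\frac1{CT^2}.$$

Since $T\le C(K+\log m)$, the second claim follows. □

### A.3. Proof of Theorem 3.3

We use the following inequality of Fejér (1916). If $\sum_{|k|\le n}\beta_ke^{\mathrm ik\omega}\ge0$ for all real $\omega$, then $|\beta_1|\le\beta_0\cos\frac\pi{n+2}$.

**Lemma A.4.** *Let $c_1,\dots,c_P$ be real, with $c_1=\dots=c_d=1$. Then $\lambda:=\max_\omega(-\sum_kc_k\cos k\omega)$ satisfies $\lambda\ge\frac12+\frac{d^3}{52P^2}$.*

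*Proof.* Put $c_0=2\lambda$, $c_{-k}=c_k$, and $c_k=0$ for $|k|>P$. Then $\sum_kc_ke^{\mathrm ik\omega}\ge0$. Let $h=\lceil d/2\rceil$ and multiply by $|\sum_{l=0}^{h-1}e^{\mathrm il\omega}|^2$. The product is nonnegative and has coefficients $\beta_k=\sum_{0\le l,l'<h}c_{k+l-l'}$. Since $2h-1\le d$,

$$\beta_0=h^2+(2\lambda-1)h,\qquad\beta_h=h^2,\qquad\beta_k=0\ \text{ for }|k|\ge P+h.$$

Averaging over the shifts of $\omega$ by multiples of $2\pi/h$ keeps only the coefficients $\beta_{hk}$. So $\sum_k\beta_{hk}e^{\mathrm ik\omega}$ is nonnegative and has degree at most $n=\lceil P/h\rceil$. Fejér's inequality gives

$$1+\frac{2\lambda-1}h\ge\sec\frac\pi{n+2}\ge1+\frac{\pi^2}{2(n+2)^2}.$$

As $n+2\le4P/h$, we obtain $\lambda-\frac12\ge\frac{\pi^2h^3}{64P^2}\ge\frac{d^3}{52P^2}$. □

*Proof of Theorem 3.3.* Take any schedule and any interval $I$ of length $Q>P$. For $1\le k\le P$, let $c_k$ be the mean of $c_{n,n-k}$ over the $Q-k$ pairs with $n,n-k\in I$. Then $c_k=1$ for $k\le d$. Apply the definition of $\Lambda_I$ to $\cos n\omega$ and to $\sin n\omega$ on $I$, and add the two inequalities:

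$$Q\Lambda_I\ge-\sum_{k=1}^P(Q-k)\,c_k\cos k\omega.$$

By Lemma A.4, $\Lambda_I\ge\frac12+\frac{d^3}{52P^2}-c_{\max}P^2/Q$. This bound is uniform over $I$, so letting $Q\to\infty$ proves the first claim.

For the tapered schedule, $\chi_0=1$ and

$$1+2\sum_{k\ge1}\chi_k\cos k\omega=\Big|\sum_l\phi_le^{\mathrm il\omega}\Big|^2\ge0.$$

On the support of $\phi$ we have $\phi_{l-1}+\phi_{l+1}=2\phi_l\cos\frac\pi{P+2}$, so $\chi_1=\cos\frac\pi{P+2}$. The triangle inequality gives

$$0\le1-\chi_k=\frac12\sum_l(\phi_{l+k}-\phi_l)^2\le k^2(1-\chi_1)\le\frac{\pi^2k^2}{2(P+2)^2}.$$

By (2), $\Lambda\le\frac12+\sum_{k=1}^d(1-\chi_k)\le\frac12+5d^3/P^2$. □

### A.4. Proof of Theorem 3.4

Here $\Phi_n=\Phi$ does not depend on $n$, and constants depend only on $d$ and $\eta<1$. Put $u_n=g_n-\bar g_n$, with $u_n=0$ for $n<0$. DS-SGD satisfies

$$W_n-\bar w_n=-\eta\sum_{k=1}^du_{n-k},\qquad W_{n+1}-W_n=-\eta(\bar g_n+u_n-u_{n-d}).$$

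The next lemma sums convexity inequalities around cycles, in the spirit of the multipliers of Zames & Falb (1968).

**Lemma A.5.** *Let $0\le r<N$, and let $\partial$ consist of the first $2d+1$ and the last $2d+1$ indices of $[r,N)$. Then*

$$\sum_{n=r+1}^{N-1}\|g_n-g_{n-1}\|^2\le C\sum_{n\in\partial}\|g_n\|^2.$$

*Proof.* Add (3) for $(W,W')=(W_n,W_{n+d+1})$ and for $(W,W')=(W_{n+k+1},W_{n+k})$, $0\le k\le d$. The function values cancel. Dropping one square leaves $\mathcal Q_n(g)\ge0$, where

$$\mathcal Q_n(g)=\sum_{k=0}^d\Big[-\eta\langle g_{n+k+1}-g_n,\ \bar g_{n+k}+u_{n+k}-u_{n+k-d}\rangle-\frac12\|g_{n+k+1}-g_{n+k}\|^2\Big].$$

This is a quadratic form in $g_{n-d},\dots,g_{n+d+1}$.

Now evaluate these forms on an arbitrary finitely supported sequence $g$ indexed by $\mathbb Z$. For a sequence $v$, put $\rho_k(v)=\sum_n\langle v_{n+k},v_n\rangle$, so that $\rho_k(v)\le\rho_0(v)$. Summed over $n$, the $k$-th inner product above equals

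$$\rho_1(\bar g)-\rho_k(\bar g)+\rho_1(u)-\rho_{d+1}(u)-\rho_k(u)+\rho_{d-k}(u).$$

The last two terms cancel in the sum over $k$. The first four add up to at least $\rho_1(g)-\rho_0(g)=-\frac12\sum_n\|g_{n+1}-g_n\|^2$. Hence

$$\sum_{n\in\mathbb Z}\mathcal Q_n(g)\le-\frac{(1-\eta)(d+1)}2\sum_{n\in\mathbb Z}\|g_{n+1}-g_n\|^2.$$

Apply this to the actual gradients, set to zero outside $[r,N)$. A form whose indices all lie in $[r,N)$ is nonnegative, and a form whose indices all lie outside is zero. The $O(d)$ remaining forms involve only gradients indexed by $\partial$. □

*Proof of Theorem 3.4.* Let $x_0=w_0$ and $x_{n+1}=x_n-\eta p_n$, with $p_n=\nabla f(x_n)$. This is gradient descent on the population risk, and we use three standard facts about it:

$$f(x_n)-f^*\le\frac1{2\eta n},\qquad f(x_{n+1})\le f(x_n)-\frac\eta2\|p_n\|^2,\qquad\|p_{n+1}\|\le\|p_n\|.$$

Together they give $\|p_n\|\le C/(n+1)$.

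Put $r=\lfloor\frac18\log_2m\rfloor$ and $N=r^2$. Define

$$h_n=g_n-p_n,\qquad X_n=W_n-x_n,\qquad\xi_n=\nabla\Phi(x_n)-p_n,\qquad V_n=\sum_{i=0}^{n-1}\|u_i-u_{i-1}\|^2.$$

Since $x_n$ is deterministic, $\mathbb E\|\xi_n\|^2\le1/m$. So, except with probability $2N/\sqrt m$, we have $\|\xi_n\|\le m^{-1/4}$ for all $n<2N$. The excess risk of $\bar w_N$ never exceeds $N+1$, so the exceptional event contributes $O(r^{-2})$. We work on its complement.

*Comparison with gradient descent.* Cocoercivity gives $\langle h_i-\xi_i,X_i\rangle\ge\frac12\|h_i\|^2-\|\xi_i\|^2$. As in Lemma A.1,

$$\sum_{i<n}\langle h_i,X_i\rangle=\frac\eta2\sum_{i<n}\|\bar h_i\|^2-\frac{\|\bar X_n\|^2}{2\eta}-\eta\sum_{i<n}\sum_{k=1}^d\langle u_i,u_{i-k}\rangle.$$

The last term is at most $CV_n$, because $-\langle u_i,u_{i-k}\rangle\le\frac14\|u_i-u_{i-k}\|^2$. Since $\|X_i\|\le2i$, the terms containing $\xi$ total $O(N^2m^{-1/4})=O(r^{-2})$. Therefore

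$$\|\bar X_n\|^2+\sum_{i<n}\|h_i\|^2\le C(V_n+r^{-2})\qquad(n\le2N). \tag{13}$$

*The first steps.* Smoothness gives $\|h_n\|\le\|X_n\|+\|\xi_n\|\le\sum_{i<n}\|h_i\|+m^{-1/4}$, so $\|h_n\|\le2^nm^{-1/4}$. Thus $\|u_n\|\le\|h_n\|\le Cm^{-1/8}$ for $n\le r+2d$, and $\|g_n\|\le C/r$ for $r\le n\le r+2d$. Lemma A.5 on $[r,n)$ now gives

$$V_n\le C\Big(r^{-2}+\sum_{k=1}^{2d+1}\|g_{n-k}\|^2\Big)\qquad(N\le n\le2N). \tag{14}$$

*Bootstrapping.* Gradients have norm at most 1, so (14) gives $V_{2N}\le C$. By (13) and $\sum_i\|p_i\|^2\le C$, we get $\sum_{i<2N}\|g_i\|^2\le C$. Some $n\in[N,2N]$ therefore has $\sum_{k=1}^{2d+1}\|g_{n-k}\|^2\le C/N$. For this $n$, (14) gives $V_N\le V_n\le C/r^2$. Applying (13) again yields $\|\bar w_N-x_N\|^2\le C/r^2$. By smoothness,

$$f(\bar w_N)-f^*\le f(x_N)-f^*+\tfrac12\|p_N\|^2+\|\bar w_N-x_N\|^2\le C/r^2 .$$

The matching lower bound is Theorem 3.2 with $K=1$. □

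### A.5. Proof of Proposition 3.5

Let $h=\lceil d/3\rceil$, so that $3h-2\le d$, and let $n_0\ge h$ be a multiple of $p$. Consider the disjoint integer intervals

$$I_1=(n_0-h,\,n_0],\qquad I_2=[n_0+h,\,n_0+2h),\qquad I_3=(n_0+d,\,n_0+d+h].$$

Two steps in $I_1\cup I_2$, or two steps in $I_2\cup I_3$, are at most $d$ apart, so their coefficient is 1. For $i\in I_1$ and $n\in I_3$ we have $n>p\lceil i/p\rceil+d$, so $c_{n,i}=0$.

Let $U$ equal $1$, $-\sqrt2$ and $1$ on the three intervals, and zero elsewhere. Then

$$\sum_nU_n^2=4h,\qquad\sum_nU_n^2+2\sum_{i<n}c_{n,i}U_nU_i=4(1-\sqrt2)h^2.$$

Hence $\Lambda\ge\frac12+\frac{\sqrt2-1}2h\ge\frac12+\frac d{15}$. □
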